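\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Linear Convergence under $(0,L_1)$-Smoothness Is Decided by the Tail:\\
Optimal Iteration Complexity without a Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-constant convex function that is $(L_0,L_1)$-smooth with $L_0=0$ has no minimizer. The radius $R$ in a bound such as $\cO(L_1R\log\frac1\varepsilon)$ must therefore grow with the accuracy, and the bound does not give a linear rate. We ask when a linear rate is possible. For every prescribed decay of the optimality gap at infinity, we find the optimal dimension-free iteration complexity, up to absolute constant factors in the number of iterations and in the accuracy. If the best gap within distance $R$ is $\cO(\exp(-cR^{\alpha}))$, $0<\alpha\le1$, this complexity is $\Theta(\log^{\omega}\frac1\varepsilon)$ with $\omega=\min\{\frac2\alpha-2,\frac23+\frac2{3\alpha}\}$. Hence \textbf{linear convergence is possible if and only if $\alpha\ge2/3$}. In this range the optimum is attained by \textit{Normalized Stochastic Gradient Descent} with a step size of order $\frac1{L_1}\log\frac1\varepsilon$, whereas bounded step sizes give a linear rate only for $\alpha=1$. The upper bounds allow a biased stochastic gradient oracle with batching. The lower bounds hold for all randomized first- and zero-order methods with batches polynomial in the dimension.
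\end{abstract}

\section{Introduction}\label{sec:intro}

Some basic learning problems, such as logistic regression on separable data, have their solution at infinity. We consider the problem of approaching
\begin{equation}\label{eq:problem}
f^*:=\inf_{x\in\R^d}f(x)>-\infty,
\end{equation}
where $f$ is convex and its local smoothness constant is at most $L_1\|\nabla f(x)\|$. This is the case $L_0=0$ of $(L_0,L_1)$-smoothness \cite{Zhang20a,Zhang20b}.

Lobanov and Gasnikov \cite{LG25} singled out this case as a source of linear convergence without strong convexity. They state that Normalized Stochastic Gradient Descent (NSGD) with a large batch needs $N=\cO(L_1R\log\frac1\varepsilon)$ iterations, where $R=\|x^0-x^*\|$. Our starting point is two observations about this estimate.

\textbf{The radius depends on the accuracy.} If the gradient of such a function vanishes at one point, it vanishes everywhere, so $x^*$ does not exist unless $f$ is constant. The last appendix of \cite{LG25} accordingly replaces $x^*$ by a reference point $s$, at the price of an error $f(s)-f^*$. Thus $R$ has to be the distance to an $\varepsilon$-solution. This distance is at least of order $\frac1{L_1}\log\frac1\varepsilon$ (Lemma~\ref{lem:basic}), so the estimate is never better than $\log^2\frac1\varepsilon$.

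\textbf{One radius does not describe the problem.} Points much better than the target accuracy also matter. They force the $\varepsilon$-sublevel set to contain a large ball, and a large ball can be found with long steps. The relevant parameter is the whole \emph{tail} of $f$, that is, the distance to an $\varepsilon$-solution as a function of $\varepsilon$.

These observations lead to the following question:
\begin{center}
\textit{For which tails is linear convergence possible under $(0,L_1)$-smoothness,\\ and what is the optimal number of iterations for a given tail?}
\end{center}

\subsection{Main Contributions}
\begin{itemize}
\item For an arbitrary tail, the optimal iteration complexity is given by the explicit convex program \eqref{eq:C}. The upper bound (Theorem~\ref{th:upper}) and the lower bound (Theorem~\ref{th:lower}) match without logarithmic factors.
\item We deduce a necessary and sufficient condition for linear convergence (Corollary~\ref{cor:threshold}). Among the tails $\exp(-cR^\alpha)$, the threshold is $\alpha=2/3$. Below it, a single function on a Hilbert space defeats a given method at all high accuracies (Theorem~\ref{th:single}).
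\item For $\alpha>1/2$, NSGD with long steps is optimal and improves the exponent given by the best radius-based bounds (Theorem~\ref{th:nsgd}, Table~\ref{tab:compare}). Its batch size is $\tilde\cO(\sigma^2/\varepsilon^2)$. The batch size in \cite{LG25} is of order $\varepsilon^{-3}$ and involves a bound on the gradient norm.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Number of iterations for accuracy $\varepsilon=2^{-m}F_0$ when accuracy $2^{-t}F_0$ is available at distance $R_t\asymp t^p$, $p=1/\alpha$. The earlier bounds are stated for problems with a minimizer. We give them the most favorable reading: $L_0=0$ and $R=R_m$.}
\label{tab:compare}
\begin{tabular}{llccc}\toprule
Reference & Bound & $p=1$ & $p=3/2$ & $p\ge1$\\\midrule
\cite{LG25} & $L_1Rm$ & $m^2$ & $m^{5/2}$ & $m^{p+1}$\\
\cite{Lob26} & $(L_1Rm)^{2/3}$ & $m^{4/3}$ & $m^{5/3}$ & $m^{2(p+1)/3}$\\
\cite{Ev1,Ev4} & $L_1R$ & $m$ & $m^{3/2}$ & $m^p$\\\midrule
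Theorems~\ref{th:upper}, \ref{th:lower} \textbf{(tight)} & \eqref{eq:C} & $1$ & $m$ & $m^{\min\{2p-2,\;2(p+1)/3\}}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Formal Setting and Assumptions}

\paragraph{Notations.} The norm is Euclidean, $\Ball(s,r)$ is the closed ball, and $\Pi_D$ is the projection onto $\Ball(0,D)$. The initial point is the origin. We write $F(x)=f(x)-f^*$ and $(a)_+=\max\{a,0\}$. The symbol $\tilde\cO$ hides powers of $\log\frac1\varepsilon$.

\paragraph{Assumptions on objective function.} We use the smoothness condition of \cite{LG25} with $L_0=0$.

\begin{assumption}[$(0,L_1)$-smoothness]\label{as:smooth}
The function $f$ is convex, differentiable and bounded below, and
\[
\|\nabla f(y)-\nabla f(x)\|\le L_1\|\nabla f(x)\|\,\|y-x\|\qquad\text{whenever }\|y-x\|\le1/L_1 .
\]
\end{assumption}

\begin{assumption}[Tail]\label{as:tail}
Numbers $F_0>0$ and $0<R_1\le R_2\le\dots$ are given. We have $F(0)\le F_0$, and for every integer $t\ge1$ there is a point $s_t$ with $\|s_t\|\le R_t$ and $F(s_t)\le2^{-t}F_0$.
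\end{assumption}

Every function that is bounded below satisfies Assumption~\ref{as:tail} for some sequence $(R_t)$. Logistic regression with margin $\mu$ has $F_0=1$ and $R_t=t/\mu$. The tail $\exp(-cR^\alpha)$ corresponds to $R_t\asymp t^{1/\alpha}$.

\paragraph{Assumptions on gradient oracle.} The upper bounds use the following oracle.

\begin{assumption}[Bounded bias and variance]\label{as:oracle}
For all $x$, the oracle $\mathbf g(x,\xi)$ satisfies $\|\E\,\mathbf g(x,\xi)-\nabla f(x)\|\le\zeta$ and $\E\|\mathbf g(x,\xi)-\E\,\mathbf g(x,\xi)\|^2\le\sigma^2$.
\end{assumption}

A \emph{batched gradient} is the average of $B$ fresh independent calls at one point.

\paragraph{The complexity of a tail.} For $n\in\R_+^m$, let
\begin{equation}\label{eq:C}
\begin{gathered}
\cost_t(n)=\sum_{j=1}^{\min\{t,m\}}\Big(n_j^3+n_j(t-j+1)^2\Big),\\
\C(m)=\max\Big\{\sum_{j=1}^mn_j:\ n\in\R_+^m,\ \ \cost_t(n)\le(L_1R_t)^2\ \text{ for all }t\ge1\Big\}.
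\end{gathered}
\end{equation}
To interpret this, let $L_1=F_0=1$. An adversary hides $n_j$ orthogonal directions at the level $F\approx2^{-j}$. They are revealed one per iteration if each has length of order $n_j$. Reaching a deeper level $t$ takes about $t-j$ further units of length along each of them, since $F$ decays at most exponentially. So $\cost_t(n)$ is the order of the squared distance to level $t$. The constraints with $t>m$ are the ones that a single radius does not capture.

\subsection{Paper Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:nsgd} treats NSGD, and Section~\ref{sec:acc} gives a method that is optimal for every tail. Section~\ref{sec:lower} contains the lower bounds and the threshold for linear convergence. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results. Complete proofs are in the Appendix.

\section{Related Works}\label{sec:related}

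\paragraph{Convex problems under $(L_0,L_1)$-smoothness.} For gradient methods, the $L_1$-dependent part of the complexity was bounded by $(L_1R)^2$ in \cite{Gor25,Van25} and by $L_1R\log\frac{F_0}\varepsilon$ in \cite{Van25,Lob24}. Stochastic counterparts appear in \cite{Gaa25,LG25}. Acceleration gives $(L_1R)^{2/3}\log\frac{F_0}\varepsilon$ iterations with a line search \cite{Van25}. This was improved to $(L_1R\log\frac{F_0}\varepsilon)^{2/3}$ in \cite{Lob26}; see also \cite{Ev1}. When only the distance to a minimizer is known and $L_0R^2\gtrsim\varepsilon$, the optimal complexity is $\Theta(\sqrt{L_0R^2/\varepsilon}+L_1R)$, plus the usual statistical term under noise \cite{Ev1,Ev4}. \textit{These bounds depend on a single radius, and the lower bounds of \cite{Ev1,Ev4} use functions with a minimizer, so they do not apply when $L_0=0$.}

\paragraph{Long steps on separable data.} The closest precedent for Section~\ref{sec:nsgd} is due to Zhang, Wu, Lin and Bartlett \cite{ZWLB25}. They show that gradient descent with large adaptive steps reaches any accuracy on separable logistic regression in $1/\mu^2$ iterations, matching the Perceptron \cite{Nov62}, and they prove a lower bound for linear-span methods. The effect of the tail of a loss on the implicit bias was studied in \cite{Nac19}. \textit{We assume neither a linear model nor a margin. The case $p=1$ of Table~\ref{tab:compare} is the analogue of \cite{ZWLB25} for the whole class, and does not improve their bound for logistic regression.}

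\paragraph{Techniques.} Our analysis of NSGD uses the classical geometric argument for normalized steps \cite[Section~3.2]{Nes18}, with the inverse-norm averaging of \cite{Levy17,Ora23}. The accelerated subroutine uses the momentum damping of \cite{Car22}, and its noiseless rate is the one in \cite{Lob26}. Hiding a chain by a random rotation is standard \cite{Nem94,WS16}. As in \cite{Ev1}, our chain is the conjugate of a regularizer on a polytope. \textit{The new ingredients are the program \eqref{eq:C}, the rule for switching between the two methods, and the regularizer: an entropy of geometrically averaged weights, which gives $L_0=0$ and realizes any admissible tail without logarithmic loss.}

\section{Normalized Stochastic Gradient Descent with Long Steps}\label{sec:nsgd}

We first consider NSGD with a projection and a weighted average as output.

\begin{algorithm}[H]
\caption{Normalized Stochastic Gradient Descent (NSGD)}\label{alg:nsgd}
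\begin{algorithmic}
\STATE {\bfseries Input:} radius $D$, step size $\eta$, iterations $N$, batch size $B$; set $x^0=0$
\FOR{$k=0$ {\bfseries to} $N-1$}
\STATE 1. Compute a batched gradient $g^k$ at $x^k$; if $g^k=0$, return $\hat x=x^k$
\STATE 2. $x^{k+1}\gets\Pi_D\big(x^k-\eta\,g^k/\|g^k\|\big)$
\ENDFOR
\STATE {\bfseries Return:} the average $\hat x$ of $x^0,\dots,x^{N-1}$ with weights proportional to $1/\|g^k\|$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:nsgd}
Let Assumptions~\ref{as:smooth}--\ref{as:oracle} hold and let $m\ge1$ be an integer. Algorithm~\ref{alg:nsgd} with $D=R_{2m}$, any step size $0<\eta\le\frac m{3L_1}$ and $N\ge\frac{3L_1R_{2m}^2}{\eta m}$ guarantees
\[
\E F(\hat x)\le2^{-m}F_0+\Big(2R_{2m}+\frac m{3L_1}\Big)\Big(\zeta+\sigma\sqrt{N/B}\Big).
\]
\end{theorem}

The largest admissible step exceeds the step $\frac1{2L_1}$ of \cite{LG25} by a factor of order $m=\log_2\frac{F_0}\varepsilon$. With this step, $N=\lceil9(L_1R_{2m}/m)^2\rceil$ iterations suffice. For $R_t=\cO(t^p)$, $p\ge1$, we obtain error $\cO(\varepsilon)$ with $N=\cO(m^{2p-2})$ and $B=\tilde\cO(1+\sigma^2/\varepsilon^2)$, provided $\zeta=\cO(\varepsilon/m^p)$. For $p\le3/2$ this is a linear rate. Running the method for $m=1,2,4,\dots$ makes the linear rate valid at all times.

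\begin{remark}[Bounded steps]
Suppose that a method moves by at most a fixed $\eta$ per iteration. After $N$ iterations it is in $\Ball(0,N\eta)$, so it can converge linearly on $f$ only if $f$ admits $R_t=\cO(t)$. Conversely, if $R_t=\cO(t)$, Theorem~\ref{th:nsgd} gives $N=\cO(m)$ for any fixed $\eta$. Thus NSGD with an accuracy-independent step converges linearly exactly on exponential tails.
\end{remark}

\section{Optimal Method for an Arbitrary Tail}\label{sec:acc}

For heavier tails we combine long steps with acceleration. Algorithm~\ref{alg:acc} takes a normalized step in the main sequence and a clipped step in the auxiliary one. It is written for $L_1=1$, and its purpose is to reduce an error $\delta$ to $2^{-W}\delta$.

\begin{algorithm}[H]
\caption{Accelerated Clipped Stochastic Gradient Method}\label{alg:acc}
\begin{algorithmic}
\STATE {\bfseries Input:} point $\tilde x$, numbers $\delta>0$ and $1\le W\le D$, batch size $B$
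\STATE Set $\tau=\frac12(W/D^2)^{1/3}$, $N=\lceil6(WD)^{2/3}\rceil$, $x^0=\tilde x$, $v^0=0$, $A_0=D^2/(2\delta)$
\FOR{$k=0$ {\bfseries to} $N-1$}
\STATE 1. Compute a batched gradient $g^k$ at $y^k=(1-\tau)x^k+\tau v^k$
\STATE 2. $a_k\gets\frac{\tau}{1-\tau}A_k$, \quad $\theta_k\gets\min\big\{1,\frac1{2\tau a_k\|g^k\|}\big\}$, \quad $z^k\gets y^k-\frac{g^k}{\|g^k\|}$ \quad ($\theta_k=1$, $z^k=y^k$ if $g^k=0$)
\STATE 3. $A_{k+1}\gets A_k+\theta_ka_k$, \quad $v^{k+1}\gets\Pi_D(v^k-\theta_ka_kg^k)$
\STATE 4. $x^{k+1}\gets\big[(1-\theta_k)A_kx^k+\theta_k(A_k+a_k)z^k\big]/A_{k+1}$
\ENDFOR
\STATE {\bfseries Return:} $x^N$
\end{algorithmic}
\end{algorithm}

The full method runs Algorithm~\ref{alg:nsgd} down to the deepest level that it can reach within a budget of order $1+\C(m+1)$. It then calls Algorithm~\ref{alg:acc} once for each doubling of $R_t$. The schedule is computed in advance from $L_1$, $F_0$ and $(R_t)$, as specified in Appendix~\ref{app:upper}.

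\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:oracle} hold and let $m\ge1$ be an integer. This method stops after
\[
N\le130\,\big(1+\C(m+1)\big)
\]
iterations, each using one batched gradient, and returns $\hat x$ with
\[
\E F(\hat x)\le2^{-m}F_0+20R_{m+1}\Big(\zeta+\sigma\sqrt{N/B}\Big).
\]
\end{theorem}

The method uses neither function values nor $f^*$. With exact gradients it is deterministic and $B=1$.

\section{Lower Bounds and the Threshold for Linear Convergence}\label{sec:lower}

For the lower bounds we give the method more power. In each iteration it chooses up to $B$ points anywhere in $\R^d$, as a measurable function of a random seed and all earlier answers. It receives the \emph{exact} value and gradient at each point, and its output is unrestricted. This model covers batched first- and zero-order methods.

\begin{theorem}\label{th:lower}
Fix $L_1$, $F_0$ and $(R_t)$. Let $1\le N\le10^{-7}\C(m)$, $\beta\in(0,1)$ and $d\ge300N^3\ln(8N^2B/\beta)$. For every randomized method with $N$ iterations and batch size $B$, there is a function on $\R^d$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:tail} such that
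\[
F(\hat x)\ge2^{-m-2}F_0\qquad\text{with probability at least }1-\beta .
\]
\end{theorem}

Fix any polynomial batch size $B(d)\ge1$. Let $N^*(m)$ be the least $N$ such that, in every dimension, some method with $N$ iterations achieves $F(\hat x)\le2^{-m}F_0$ with probability at least $\frac12$ on every function of the class. Theorems~\ref{th:upper} and~\ref{th:lower} give, for every tail and every $m\ge4$,
\begin{equation}\label{eq:main}
\boxed{\ \big\lfloor10^{-7}\,\C(m-3)\big\rfloor\ \le\ N^*(m)\ \le\ 130\,\big(1+\C(m+1)\big).\ }
\end{equation}
Linear convergence means $N^*(m)=\cO(m)$. Evaluating \eqref{eq:C} answers the question of the Introduction.

\begin{corollary}\label{cor:threshold}
Let $\kappa(m)=\inf_{t\ge m}(L_1R_t/t)^2$.
\begin{enumerate}
\item[(a)] For an arbitrary tail, $N^*(m)=\cO(m)$ if and only if $\kappa(m)=\cO(m)$.
\item[(b)] If $L_1R_t=at^p$ with $p\ge1$, then for $m\ge5$, with constants depending only on $p$,
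\[
1+N^*(m)=\Theta\Big(1+\min\big\{a^2m^{2p-2},\ a^{2/3}m^{2(p+1)/3}\big\}\Big).
\]
In particular, linear convergence is possible if and only if $p\le3/2$.
\item[(c)] If $L_1R_t=a2^{t/q}$ with $q>0$, which is the tail $R^{-q}$, then $N^*(m)=\Theta(2^{2m/(3q)})$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

Part (b) has three transitions. At $p=1$, the only case in which bounded steps give a linear rate, $\cO(1+a^2)$ iterations suffice for every accuracy. At $p=3/2$ linear convergence ends. Beyond $p=2$ the accelerated bound is smaller than the long-step bound.

The function in Theorem~\ref{th:lower} depends on the accuracy. The next result shows that the threshold is not an artifact of this dependence.

\begin{theorem}\label{th:single}
Let $1<p\le2$. Consider a randomized method on $\ell_2$ with prescribed finite batch sizes $B_1,B_2,\dots$, which outputs $\hat x^N$ after each iteration $N$. There is one function on $\ell_2$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:tail} with $L_1=F_0=1$ and $R_t=a_pt^p$ such that, almost surely,
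\[
F(\hat x^N)\ge\exp\big(-c_pN^{1/(2p-2)}\big)\qquad\text{for all sufficiently large }N .
\]
Here $a_p$ and $c_p$ depend only on $p$.
\end{theorem}

For $p>3/2$ this excludes a linear rate, even with constants that depend on the function.

\section{Discussion and Future Works}\label{sec:discussion}

Our results concern the dimension-free iteration complexity, and three questions lie outside their scope. First, the lower bound needs $d\gtrsim N^3\log(NB)$, and in a fixed dimension cutting-plane methods can be faster. The joint dependence on the tail and on $d$ is open. Second, under noise we have not minimized the total number $NB$ of oracle calls. Our bound for it exceeds the usual statistical term $\sigma^2R_{m+1}^2/\varepsilon^2$ by a factor of order $N^2$, which is polylogarithmic for the tails $\exp(-cR^\alpha)$. Third, the optimal method is given the sequence $(R_t)$, and we do not know the exact price of adapting to an unknown tail. We have made no attempt to optimize the absolute constants.

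\section{Conclusion}\label{sec:conclusion}

Under $(0,L_1)$-smoothness, the role of the distance to a minimizer is played by the tail of the objective, and \eqref{eq:main} gives the optimal number of iterations for every tail. The condition $L_0=0$ alone does not give linear convergence. Bounded steps achieve it on exponential tails, long normalized steps extend it to the tail $\exp(-cR^{2/3})$, and no method achieves it for $\exp(-cR^\alpha)$ with $\alpha<2/3$.

\newpage
\appendix
\begin{center}\Large\bf APPENDIX\end{center}

\section{Auxiliary Results}

\paragraph{Normalization.} Replacing $f$ by $f(\cdot/L_1)/F_0$, we assume in all proofs that $L_1=F_0=1$. This multiplies lengths by $L_1$ and divides $\zeta$ and $\sigma$ by $L_1F_0$. All statements are invariant under this change.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:smooth}, for all $x,y$ and all unit vectors $u$,
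\begin{gather}
f(x-u)\le f(x)-\ip{\nabla f(x)}u+\tfrac12\|\nabla f(x)\|,\label{eq:descent}\\
\|\nabla f(x)\|\le2F(x),\qquad F(y)\le8^{\|y-x\|}F(x).\label{eq:growth}
\end{gather}
In particular, under Assumption~\ref{as:tail}, $F\le2^{-I}$ on $\Ball(s_t,(t-I)/3)$ whenever $t>I\ge0$.
\end{lemma}

\begin{proof}
Integrating Assumption~\ref{as:smooth} along $[x,x-u]$ gives \eqref{eq:descent}. Taking $u$ in the direction of $\nabla f(x)$ and using $f(x-u)\ge f^*$ gives $\|\nabla f(x)\|\le2F(x)$. Gr\"onwall's inequality along $[x,y]$ then gives $F(y)\le e^{2\|y-x\|}F(x)$, and $e^2<8$.
\end{proof}

\paragraph{Oracle errors.} For a run with at most $N$ iterations, let $\nu$ be the largest distance between a batched gradient and the true gradient at the same point. Each error is the sum of a bias of norm at most $\zeta$ and a vector with second moment at most $\sigma^2/B$. Bounding the largest squared norm of these vectors by their sum gives
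\begin{equation}\label{eq:nu}
\E\nu\le\zeta+\sigma\sqrt{N/B}.
\end{equation}
The estimates in terms of $\nu$ below hold for every realization of the noise.

\paragraph{Spherical caps.} If $u$ is uniform on the unit sphere of a subspace of dimension $d'$, then for every fixed $x$ and every $\gamma\in(0,1)$ \cite[Lemma~2.2]{Ball97},
\begin{equation}\label{eq:cap}
\Pr\big[|\ip ux|>\gamma\|x\|\big]\le2e^{-d'\gamma^2/2}.
\end{equation}

\section{Normalized Stochastic Gradient Descent (Proof of Theorem~\ref{th:nsgd})}

\begin{lemma}\label{lem:ball}
Suppose that $\|s\|\le D$ and $F\le\varepsilon$ on $\Ball(s,r)$. If $0<\eta\le r$ and $N\ge D^2/(\eta r)$, then Algorithm~\ref{alg:nsgd} returns $\hat x$ with $F(\hat x)\le\varepsilon+(2D+r)\nu$.
\end{lemma}

\begin{proof}
If $g^k=0$, then $F(x^k)-\varepsilon\le\ip{\nabla f(x^k)}{x^k-s}\le2D\nu$. Otherwise, put $u^k=g^k/\|g^k\|$ and compare $x^k$ with $s+ru^k$. By convexity,
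\begin{equation}\label{eq:onestep}
F(x^k)-\varepsilon\le\ip{\nabla f(x^k)}{x^k-s-ru^k}\le\|g^k\|\big(\ip{u^k}{x^k-s}-r\big)+(2D+r)\nu .
\end{equation}
Summing $\|x^{k+1}-s\|^2\le\|x^k-s\|^2-2\eta\ip{u^k}{x^k-s}+\eta^2$ gives
\[
\sum_{k=0}^{N-1}\ip{u^k}{x^k-s}\le\frac{D^2}{2\eta}+\frac{N\eta}2\le Nr .
\]
Divide \eqref{eq:onestep} by $\|g^k\|$, sum over $k$, and apply Jensen's inequality.
\end{proof}

By Lemma~\ref{lem:basic}, we may apply Lemma~\ref{lem:ball} with $s=s_{2m}$, $r=m/3$ and $\varepsilon=2^{-m}$. Together with \eqref{eq:nu}, this proves Theorem~\ref{th:nsgd}.

\section{Optimal Method (Proof of Theorem~\ref{th:upper})}\label{app:upper}

\subsection{The accelerated subroutine}

\begin{lemma}\label{lem:acc}
Let $\|s\|\le D$, and let the number $\bar f$ satisfy $\bar f\ge f(s)+5D\nu$ and $f(\tilde x)\le\bar f+\delta$. Then Algorithm~\ref{alg:acc} makes at most $7(WD)^{2/3}$ iterations, and $f(x^N)\le\bar f+2^{-W}\delta$.
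\end{lemma}

\begin{proof}
Since $1\le W\le D$, we have $N\le7(WD)^{2/3}$, $\tau\le\frac12$ and $\frac3{2\tau}\le3D$. Let
\[
\Phi_k=A_k\big(f(x^k)-\bar f\big)+\tfrac12\|v^k-s\|^2,\qquad\text{so that }\Phi_0\le D^2 .
\]
Fix an iteration and omit the index $k$. We have $A+a=a/\tau$ and $(A+a)y=Ax+av$. By \eqref{eq:descent},
\[
f(z)\le f(y)-\tfrac12\|g\|+\tfrac32\nu,
\]
which also holds if $g=0$. By convexity and $\|v-s\|\le2D$,
\[
(A+a)f(y)-Af(x)-af(s)\le a\ip{\nabla f(y)}{v-s}\le a\ip g{v-s}+2aD\nu .
\]
Since $\bar f\ge f(s)+(2D+\frac3{2\tau})\nu$, these two inequalities give
\[
(A+a)\big(f(z)-\bar f\big)-A\big(f(x)-\bar f\big)\le a\ip g{v-s}-\frac{a\|g\|}{2\tau}.
\]
By convexity and Step~4, the first term of $\Phi$ increases by at most $\theta$ times the left-hand side. The second term increases by at most $-\theta a\ip g{v-s}+b^2/2$, where $b=\theta a\|g\|\le\frac1{2\tau}$. Hence
\[
\Phi_{k+1}-\Phi_k\le\frac{b^2}2-\frac b{2\tau}\le0 .
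\]
If $\theta<1$, then $b=\frac1{2\tau}$ and $\Phi$ decreases by at least $\frac1{8\tau^2}$.

\emph{First case: $\theta_k<1$ in at least $8\tau^2D^2=2(WD)^{2/3}$ iterations.} Then $\Phi_N\le0$, so $f(x^N)\le\bar f$.

\emph{Second case: $\theta_k=1$ in at least $4(WD)^{2/3}=2W/\tau$ iterations.} Each of them multiplies $A_k$ by $(1-\tau)^{-1}\ge e^\tau$, and $A_k$ never decreases. Therefore $A_N\ge e^{2W}A_0\ge2^WD^2/\delta$, and $f(x^N)-\bar f\le D^2/A_N\le2^{-W}\delta$.

Since $N\ge6(WD)^{2/3}$, one of these cases occurs.
\end{proof}

\subsection{The schedule}

Put $K=1+\C(m+1)$ and $\bar R=R_{m+1}$, and let $\nu$ refer to the whole run. Call a level $I\in\{0,\dots,m\}$ \emph{cheap} if $R_t^2\le2K(t-I)^2$ for some $t>I$.

\paragraph{Reaching a cheap level.} Given such $I$ and $t$, set
\[
\theta=\min\{1,\bar R/R_t\},\qquad s=\theta s_t+(1-\theta)s_{m+1},\qquad D=2\theta R_t,\qquad r=D/\sqrt{72K}.
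\]
Then $\|s\|\le D\le2\bar R$ and $r\le\theta(t-I)/3$. Lemma~\ref{lem:basic}, the bound $F(s_{m+1})\le2^{-I}$ and convexity give $F\le2^{-I}$ on $\Ball(s,r)$. By Lemma~\ref{lem:ball}, Algorithm~\ref{alg:nsgd} with $\eta=r$ and $\lceil72K\rceil\le73K$ iterations returns a point with
\begin{equation}\label{eq:phase1}
F\le2^{-I}+6\bar R\nu .
\end{equation}

If level $m$ is cheap, we do this with $I=m$ and stop. Otherwise, let $J$ be the smallest level that is not cheap, so that
\begin{equation}\label{eq:notcheap}
R_t^2>2K(t-J)^2\qquad\text{for all }t>J .
\end{equation}
We obtain a point with $F\le2^{1-J}+6\bar R\nu$ from \eqref{eq:phase1} with $I=J-1$, or by taking the origin if $J=0$.

\paragraph{The remaining levels.} Split $\{J+1,\dots,m+1\}$ into the maximal intervals $(t_{b-1},t_b]$ on which $\lfloor\log_2R_j\rfloor$ is constant, with $t_0=J$. Write $W_b=t_b-t_{b-1}$. Let $\rho_b$ be the power of two with $\rho_b\le R_j<2\rho_b$ on the $b$-th interval. For $b=1,2,\dots$, run Algorithm~\ref{alg:acc} from the current point with
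\[
\delta=2^{1-t_{b-1}},\qquad W=W_b+1,\qquad D=4\rho_b\le4\bar R .
\]
These parameters are admissible, because \eqref{eq:notcheap} gives $W\le2(t_b-J)\le2R_{t_b}\le D$.

Apply Lemma~\ref{lem:acc} with $s=s_{t_b}$ and $\bar f=f^*+2^{-t_b}+20\bar R\nu$. By induction, $F\le2^{1-t_b}+20\bar R\nu$ after the $b$-th call. The last call has $t_b=m+1$, so \eqref{eq:nu} gives the claimed error.

\paragraph{Number of iterations.} The calls to Algorithm~\ref{alg:acc} take at most $\sum_b7(8\rho_bW_b)^{2/3}=28S$ iterations, where $S=\sum_b(\rho_bW_b)^{2/3}$. We claim that $S\le2K$. Suppose not, and define $n\in\R_+^{m+1}$ by
\[
n_j=0\quad(j\le J),\qquad n_j=\frac KS\Big(\frac{\rho_b^2}{W_b}\Big)^{1/3}\quad(t_{b-1}<j\le t_b).
\]
Then $\sum_jn_j=K$, and $\cost_t(n)=0$ for $t\le J$. Let $t>J$. Every interval that meets $\{j\le t\}$ has $\rho_b\le R_t$, and the $\rho_b$ are distinct powers of two. Using $K/S<\frac12$ and \eqref{eq:notcheap}, we get
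\[
\cost_t(n)\le\frac18\sum_{b:\ \rho_b\le R_t}\rho_b^2+K(t-J)^2\le\frac{R_t^2}6+\frac{R_t^2}2\le R_t^2 .
\]
So $n$ is feasible for $\C(m+1)$ and has sum $K>\C(m+1)$, a contradiction. Hence $N\le73K+56K\le130K$. \qed

\section{Lower Bounds (Proofs of Theorems~\ref{th:lower} and~\ref{th:single})}

\subsection{A chain with $L_0=0$}

Fix weights $w_1\ge\dots\ge w_k>0$ and put $h_i=2\sum_{l\ge i}w_l$. Let $\Lambda=\{\lambda\in\R_+^k:\sum_i\lambda_i\le1\}$. For $\lambda\in\Lambda$, define
\[
q_0=0,\qquad q_i=\lambda_i+\tfrac12q_{i-1}=\sum_{l\le i}2^{l-i}\lambda_l\in[0,1].
\]
With $\psi(q)=q(1-\ln q)$ and $\psi(0)=0$, define for $y\in\R^k$
\begin{equation}\label{eq:G}
G(y)=\max_{\lambda\in\Lambda}H_y(\lambda),\qquad H_y(\lambda)=\sum_{i=1}^k\Big[\lambda_i(w_iy_i+h_i)+w_i\psi(q_i)\Big].
\end{equation}
The function $\psi$ is strictly concave and the linear map $\lambda\mapsto q$ is injective, so the maximizer $\lambda(y)$ is unique. By Danskin's theorem, $G$ is convex and differentiable, with $\partial_iG(y)=w_i\lambda_i(y)\ge0$.

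An entropy of $\lambda$ itself would make all partial derivatives positive. The entropy of $q$ provides the same smoothness and allows them to vanish.

\begin{lemma}\label{lem:chain}
The function $G$ has the following properties.
\begin{enumerate}
\item[(a)] $G(y)\ge\max_i(w_iy_i+h_i)_+$.
\item[(b)] If $z_1\ge\dots\ge z_k\ge0$, then $G(y)\le\max_i\big(w_i(y_i+2z_i)+h_i\big)_++\sum_iw_ie^{-z_i}$.
\item[(c)] If $y_i\ge y_{i+1}\ge0$, then $\lambda_{i+1}(y)=0$.
\item[(d)] $\|\nabla G(y)-\nabla G(y')\|\le5\max\{\|\nabla G(y)\|,\|\nabla G(y')\|\}\,\|y-y'\|$ for all $y,y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Evaluate $H_y$ at the vertices of $\Lambda$, and use $\psi\ge0$ on $[0,1]$.

(b) The tangent to $\psi$ at $e^{-z}$ gives $\psi(q)\le qz+e^{-z}$. Since $w_iz_i$ is non-increasing in $i$,
\[
\sum_iw_iz_iq_i=\sum_l\lambda_l\sum_{i\ge l}2^{l-i}w_iz_i\le\sum_l2\lambda_lw_lz_l .
\]
Substitute these two bounds into \eqref{eq:G}.

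For (c) and (d) we first show that $\lambda_1(y)>0$. If $\lambda_1=0$, replace $\lambda$ by $(1-\epsilon)\lambda+\epsilon e_1$. The term $w_1\psi(q_1)$ gains $w_1\epsilon\ln(e/\epsilon)$. The other terms are concave and finite on $\Lambda$, so they lose at most $\cO(\epsilon)$. Thus $\lambda$ is not the maximizer. It follows that all $q_i$ are positive at the maximizer, and there
\[
\frac{\partial H_y}{\partial\lambda_i}=w_iy_i+h_i+\sum_{l\ge i}2^{i-l}c_l,\qquad c_l=w_l\ln\frac1{q_l}\ge0 .
\]

(c) Since $q_{l+1}\ge q_l/2$ and $w_{l+1}\le w_l$, we have $c_{l+1}\le c_l+w_i\ln2$ for $i\le l<k$. Therefore
\[
\sum_{l\ge i+1}2^{i+1-l}c_l=\sum_{l=i}^{k-1}2^{i-l}c_{l+1}\le\sum_{l\ge i}2^{i-l}c_l+2w_i\ln2 .
\]
Also $w_iy_i\ge w_{i+1}y_{i+1}$ and $h_i-h_{i+1}=2w_i$. Hence
\[
\frac{\partial H_y}{\partial\lambda_i}-\frac{\partial H_y}{\partial\lambda_{i+1}}\ge2w_i(1-\ln2)>0 .
\]
If $\lambda_{i+1}$ were positive, moving a little mass from $i+1$ to $i$ would increase $H_y$.

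(d) Let $g=\nabla G(y)$ and $p_i=w_iq_i$ at the maximizer. Define $g'$ and $p'$ in the same way for $y'$, and put $\Gamma=\max\{\|g\|,\|g'\|\}$. We have $g_1=p_1$ and $g_i=p_i-\frac{w_i}{2w_{i-1}}p_{i-1}$, where the coefficient is at most $\frac12$. Consequently
\[
\|p\|_\infty,\ \|p'\|_\infty\le2\Gamma,\qquad\|g-g'\|\le\tfrac32\|p-p'\| .
\]
Adding the optimality conditions $\ip{\nabla H_y(\lambda)}{\lambda-\lambda'}\ge0$ and $\ip{\nabla H_{y'}(\lambda')}{\lambda'-\lambda}\ge0$ gives
\[
\ip{g-g'}{y-y'}\ge\sum_i(p_i-p_i')(\ln p_i-\ln p_i')\ge\frac{\|p-p'\|^2}{2\Gamma}\ge\frac{2\|g-g'\|^2}{9\Gamma}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Hiding the chain}

\begin{lemma}\label{lem:hard}
Let $0\le n_1\le\dots\le n_m$ be integers with sum $k\ge2$, let $\beta\in(0,1)$, and let $d\ge k+32k^3\ln(2k^2B/\beta)$. There is a random function $f$ on $\R^d$ with the following properties.
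\begin{enumerate}
\item[(i)] Every realization satisfies Assumption~\ref{as:smooth} with $L_1=1$, and $f^*=0$.
\item[(ii)] For every realization and every integer $t\ge0$, there is $s_t$ with $\|s_t\|^2\le10^6\cost_t(n)$ and $f(s_t)\le2^{-t}$. Here $\cost_0(n)=0$.
\item[(iii)] For every method with batch size $B$, with probability at least $1-\beta$, all points queried in the first $\lfloor k/2\rfloor+1$ iterations have $f\ge2^{-m-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign the indices $1,\dots,k$ in order to the levels $1,\dots,m$, with $n_j$ indices at level $j$. For an index $i$ at level $j$, set $w_i=2^{-j-2}/n_j$. These weights are non-increasing, and
\begin{equation}\label{eq:h}
h_i\le2^{-j}=4n_jw_i\qquad\text{for $i$ at level $j$}.
\end{equation}
Let $U=(u_1,\dots,u_k)$ be a uniformly random orthonormal frame in $\R^d$. Put
\[
\gamma=\frac1{4k^{3/2}},\qquad\gamma_i=2(k+1-i)\gamma,\qquad\varrho(x)=\sqrt{1+\|x\|^2}.
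\]
The vector $\vec\gamma=(\gamma_i)$ has norm at most $\frac12$. Define
\[
y_i(x)=\gamma_i\varrho(x)-\ip{u_i}x,\qquad\varphi(x)=G(y(x)),\qquad f(x)=\varphi(x/50).
\]

\emph{Smoothness.} Each $y_i$ is convex, and $G$ is convex and non-decreasing in each coordinate, so $\varphi$ is convex. Its gradient is $M(x)\nabla G(y(x))$, where $M(x)=\nabla\varrho(x)\vec\gamma^{\,\top}-U$. Since $\|\nabla\varrho\|\le1$ and $\nabla\varrho$ is $1$-Lipschitz,
\[
\tfrac12\|g\|\le\|M(x)g\|\le\tfrac32\|g\|,\qquad\|M(x)-M(x')\|\le\tfrac12\|x-x'\|,\qquad\|y(x)-y(x')\|\le\tfrac32\|x-x'\| .
\]
By Lemma~\ref{lem:chain}(d) and $2(\frac32\cdot5\cdot\frac32+\frac12)\le25$,
\[
\|\nabla\varphi(x)-\nabla\varphi(x')\|\le25\max\{\|\nabla\varphi(x)\|,\|\nabla\varphi(x')\|\}\,\|x-x'\| .
\]
For $f$ the same inequality holds with the constant $\frac12$. When $\|x-x'\|\le1$, it shows that the maximum is at most $2\|\nabla f(x)\|$. This gives Assumption~\ref{as:smooth} with $L_1=1$. By Lemma~\ref{lem:chain}(a), $f\ge0$, so $f^*=0$ will follow from (ii).

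\emph{Tail.} Fix $t\ge0$. The indices at levels $j>t$ have total weight at most $2^{-t}/4$, and each has $w_i\le2^{-t}/8$ and $h_i\le2^{-t}/2$.

Suppose that there are no indices at levels $j\le t$. Lemma~\ref{lem:chain}(b) with $z=0$ and $y_i(0)\le\frac12$ gives $f(0)\le(\frac1{16}+\frac12+\frac14)2^{-t}$, so we take $s_t=0$.

Otherwise, for $i$ at level $j$, set
\[
z_i=2(t-j+1),\quad\ell_i=4n_j+2z_i\quad\text{if }j\le t,\qquad z_i=\ell_i=0\quad\text{if }j>t .
\]
Then $1\le\|\ell\|^2\le32\cost_t(n)$. Let $\varrho_0=2+2\|\ell\|$ and $x=\sum_i(\ell_i+\gamma_i\varrho_0)u_i$. We have $\|x\|\le1+2\|\ell\|$, so $\varrho(x)\le\varrho_0$ and $y_i(x)\le-\ell_i$ for all $i$. By \eqref{eq:h}, the indices at levels $j\le t$ contribute nothing to the maximum in Lemma~\ref{lem:chain}(b). Hence
\[
\varphi(x)\le\frac{2^{-t}}2+\frac{2^{-t}}4+\sum_{j\le t}2^{-j-2}4^{-(t-j+1)}\le\Big(\frac12+\frac14+\frac18\Big)2^{-t}.
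\]
The point $s_t=50x$ satisfies $\|s_t\|^2\le150^2\|\ell\|^2\le10^6\cost_t(n)$.

\emph{Hardness.} Call $x$ \emph{$i$-blind} if $|\ip{u_l}x|\le\gamma\|x\|$ for all $l\ge i$. This property is invariant under scaling of $x$, and it implies
\[
y_i(x)\ge y_{i+1}(x)\ge\dots\ge y_k(x)\ge0 .
\]
Define $f^{(i)}$ like $f$, but with the maximum in \eqref{eq:G} restricted to $\lambda$ supported on $\{1,\dots,i\}$. It depends on $U$ only through $u_1,\dots,u_i$. At an $i$-blind point, Lemma~\ref{lem:chain}(c) shows that $f$ and $f^{(i)}$ have the same value and gradient, and Lemma~\ref{lem:chain}(a) shows that $f\ge h_i$.

Consider an auxiliary run in which iteration $i$ is answered using $f^{(i)}$, for $i\le\lfloor k/2\rfloor+1\le k$. Its queries in iteration $i$ depend only on the seed and on $u_1,\dots,u_{i-1}$. Conditionally on these, each $u_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension $d-i+1$. By \eqref{eq:cap} and a union bound, except with probability
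\[
2k^2B\exp\Big(-\frac{d-k}{32k^3}\Big)\le\beta,
\]
every query of every such iteration $i$ is $i$-blind. On this event, by induction on $i$, the auxiliary run coincides with the true run. Finally, for $i\le k/2+1$,
\[
h_i\ge2(k-i+1)w_k\ge kw_k\ge n_mw_k=2^{-m-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $n$ attain $\C(m)$, and put $\theta=2N/\C(m)\le2\cdot10^{-7}$. We round $\theta n$ to integers. Let $S_j=n_1+\dots+n_j$, $S_0=0$, and
\[
n_j'=\lfloor\theta S_j\rfloor-\lfloor\theta S_{j-1}\rfloor .
\]
Then $\sum_jn_j'=2N$, and the $j$-th partial sum of $n'$ is at most $\theta S_j$.

The linear part of $\cost_t$ is a non-negative combination of partial sums, because its coefficients $(t-j+1)^2$ are positive and decreasing in $j$. So the linear part for $n'$ is at most $\theta$ times that for $n$.

For the cubic part, either $\theta n_j\ge1$ and $n_j'\le2\theta n_j$, or $n_j'\in\{0,1\}$. In both cases $(n_j')^3\le8\theta^3n_j^3+n_j'$. The sum of the last terms is at most the linear part for $n'$. Altogether,
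\[
\cost_t(n')\le2\theta\cost_t(n)\le10^{-6}R_t^2\qquad\text{for all }t\ge1 .
\]
Sorting $n'$ in increasing order increases no partial sum of $n_j'$ or of $(n_j')^3$, so it preserves this bound.

Apply Lemma~\ref{lem:hard} to the sorted vector, with $k=2N$. The dimension is large enough, since $2N+256N^3\ln(8N^2B/\beta)\le d$. By (i) and (ii), every realization satisfies Assumptions~\ref{as:smooth} and~\ref{as:tail}. Regard the output as a query in iteration $N+1$. By (iii), $F(\hat x)\ge2^{-m-2}$ with probability at least $1-\beta$ over $U$ and the seed. Hence the same holds for some fixed $U$. \qed

\subsection{Proof of Theorem~\ref{th:single}}

Regard $\hat x^N$ as an additional query in iteration $N+1$. For $b\ge1$, let $m_b=2^b$ and $k_b=\lceil m_b^{2p-2}\rceil$, so that $2\le k_b\le m_b^2$. Let $n^{(b)}$ distribute $k_b$ indices as evenly as possible, in non-decreasing order, over the levels $m_b<j\le2m_b$. Its entries are at most $m_b$. Thus
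\[
\cost_t(n^{(b)})=0\quad(t\le m_b),\qquad\cost_t(n^{(b)})\le2k_bt^2\quad(t>m_b).
\]
Let $f_b$ on $\R^{d_b}$ be independent random functions from Lemma~\ref{lem:hard}, with vector $n^{(b)}$, $\beta=2^{-b}$ and batch size $1+\max_{i\le k_b}B_i$. Identify $\ell_2$ with the orthogonal sum of the spaces $\R^{d_b}$, and put
\[
f(x)=\sum_{b\ge1}f_b(x_b).
\]

By (ii), $f_b(0)\le2^{-m_b}$, so $f(0)\le1$. By \eqref{eq:growth}, the series and the series of gradients converge uniformly on bounded sets. Squaring Assumption~\ref{as:smooth} for each $f_b$ and summing shows that it holds for $f$.

For $t\ge1$, take in each block the point given by (ii) for level $3t$. This point is zero if $m_b\ge3t$. The resulting $s_t\in\ell_2$ satisfies
\[
f(s_t)\le\big(\log_2(3t)+2\big)2^{-3t}\le2^{-t},\qquad\|s_t\|^2\le18\cdot10^6\,t^2\sum_{b:\ m_b<3t}k_b\le a_p^2t^{2p},
\]
where the last step uses $p>1$. So $f^*=0$ and Assumption~\ref{as:tail} holds.

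Conditionally on the other blocks, the method is a randomized method for $f_b$. By (iii), with probability at least $1-2^{-b}$,
\[
f(\hat x^N)\ge f_b(\hat x_b^N)\ge2^{-2m_b-2}\qquad\text{for all }N\le k_b/2 .
\]
By the Borel--Cantelli lemma, almost surely this holds for all large $b$. Given $N$, the smallest $b$ with $k_b\ge2N$ has $m_b=\cO(N^{1/(2p-2)})$, with a constant depending only on $p$. This proves the bound almost surely over the function and the seed. Fubini's theorem gives a fixed function for which it holds almost surely over the seed. \qed

\section{Threshold for Linear Convergence (Proof of Corollary~\ref{cor:threshold})}

The function $\C$ is non-decreasing, since appending a zero to $n$ changes no cost. We claim that
\begin{equation}\label{eq:sandwich}
\C(m)\le\min\big\{4\kappa(2m),\,(mR_m)^{2/3}\big\},\qquad
\C(2m)\ge\tfrac12\min\big\{\kappa(m),\,(mR_m)^{2/3}\big\}.
\end{equation}
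Let $n$ be feasible for $\C(m)$. For $t\ge2m$ we have $t-j+1\ge t/2$ for all $j\le m$, so $\sum_jn_j\le4R_t^2/t^2$. The constraint with $t=m$ and H\"older's inequality give $\sum_jn_j\le(mR_m)^{2/3}$. This proves the first bound.

For the second bound, let $k$ denote its right-hand side. Take $n_j=0$ for $j\le m$ and $n_j=k/m$ for $m<j\le2m$. The cost is zero for $t\le m$. For $t>m$ it is at most
\[
\frac{k^3}{m^2}+kt^2\le\frac{R_m^2}8+\frac{R_t^2}2\le R_t^2 .
\]

(a) By \eqref{eq:main}, $N^*(m)=\cO(m)$ if and only if $\C(m)=\cO(m)$. If $\kappa(m)=\cO(m)$, the latter follows from \eqref{eq:sandwich}. Conversely, suppose that $\C(m)=\cO(m)$. Since $R_m\ge m\sqrt{\kappa(m)}$, \eqref{eq:sandwich} gives
\[
\min\big\{\kappa(m),\,m^{4/3}\kappa(m)^{1/3}\big\}\le cm
\]
for a constant $c$. Hence $\kappa(m)\le\max\{cm,c^3/m\}=\cO(m)$.

(b) Here $\kappa(m)=a^2m^{2p-2}$ and $(mR_m)^{2/3}=a^{2/3}m^{2(p+1)/3}$. Substitute these into \eqref{eq:sandwich}, and use \eqref{eq:main} and the monotonicity of $\C$.

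(c) Feasibility gives $n_j\le R_j^{2/3}$, so $\C(m)=\cO(R_m^{2/3})$ by summing a geometric series. Conversely, take $n_m=\frac12R_m^{2/3}$ and all other entries zero. For all large $m$ and all $t\ge m$,
\[
\cost_t(n)=\tfrac18R_m^2+\tfrac12R_m^{2/3}(t-m+1)^2\le4^{(t-m)/q}R_m^2=R_t^2 .
\]
Thus $\C(m)=\Theta(R_m^{2/3})$, and \eqref{eq:main} completes the proof. \qed

\end{document}
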